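# The Oracle Complexity of Large Convex Finite Sums at Every Accuracy

Claude

*Autonomous unpublished manuscript*

## Abstract

A trainable optimizer replaces the full gradient of a finite sum by a model fitted during the run. We ask how many passes over the data any such method needs. Consider an average of $N$ Lipschitz convex losses on the unit ball of $\mathbb R^d$, with $N$ at least a fixed power of $d$. We prove that the number of component gradients needed to reach accuracy $\varepsilon$ is, up to logarithmic factors,
$$\min\{\varepsilon^{-2},\;\; N+(Nd)^{1/3}\varepsilon^{-2/3},\;\; N\sqrt d\}.$$
In particular, about $d^{1/3}$ passes are necessary and sufficient for accuracy $1/N$, whereas cutting-plane methods use about $d$. We obtain matching bounds for every Hölder exponent of the gradients, from non-smooth to smooth losses. The optimal method trains an affine model of each loss and a $d\times d$ metric on the single task at hand. The lower bound covers all randomized methods, including those trained offline on the task distribution.

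## 1 Introduction

Training a model usually means minimizing an average of losses. Given convex functions $\{f_i\}_{i=1}^N$ on $\mathbb R^d$, let
$$F(w)=\frac1N\sum_{i=1}^N f_i(w),\qquad F^*=F(w^*)=\min_{w\in\mathcal F}F(w),$$
where $\mathcal F$ is the Euclidean unit ball. A *query* $(i,w)$ returns $f_i(w)$ and a subgradient $\nabla f_i(w)$. A *pass* is $N$ queries. The goal is a point $w\in\mathcal F$ with $F(w)\le F^*+\varepsilon$.

Wang and Klabjan (2025) proposed to train a model of the full gradient together with the weights. Their Trainable Optimizer (TO) stores a $d\times d$ matrix, reduces the variance to zero, and converges at the rate of SGD. This leaves open how much an optimizer can gain by learning about the losses as it runs.

Table 1 lists the standard guarantees for $1$-Lipschitz losses. The matching lower bounds of Woodworth and Srebro (2016) let the dimension grow with $N$ and $1/\varepsilon$. They do not determine the complexity when there are many more samples than weights.

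| Algorithm | Queries, up to logarithms | Passes at $\varepsilon=1/N$ |
|---|---|---|
| SGD | $\varepsilon^{-2}$ | $N$ |
| Accelerated SVRG, given a proximal oracle | $N+\sqrt N/\varepsilon$ | $\sqrt N$ |
| Cutting planes | $Nd$ | $d$ |
| This paper, optimal for large $N$ | $\min\{\varepsilon^{-2},\,N+(Nd)^{1/3}\varepsilon^{-2/3},\,N\sqrt d\}$ | $d^{1/3}$ |

*Table 1: Guarantees for Lipschitz convex losses.*

We determine the complexity in this regime. For losses with $\nu$-Hölder gradients, $0\le\nu\le1$, define
$$K=\min\left\{\sqrt d,\ \max\left\{1,\ \Big(\frac{d^{(1-\nu)/2}}{N\varepsilon}\Big)^{2/(3+\nu)}\right\}\right\}.\tag{1}$$
The case $\nu=0$ includes all Lipschitz convex losses. The notation $\widetilde{\mathcal O},\widetilde\Omega,\widetilde\Theta$ hides powers of $\log(2Nd/\varepsilon)$.

We prove three statements.

- A trainable optimizer reaches accuracy $\varepsilon$ with $\widetilde{\mathcal O}(NK+d^{27})$ queries, for all $N$ and $d$.
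- For $N\ge d$, every randomized algorithm needs $\widetilde\Omega(\min\{\varepsilon^{-2},NK\})$ queries.
- For $N\ge d^{27}$, the better of SGD and our method is therefore optimal at every accuracy and for every $\nu$.

The exponent $27$ is not optimized, and we do not settle the complexity for smaller $N$. We count queries only and make no claim about running time.

Section 2 discusses earlier work. Section 3 gives the algorithm, its analysis and the lower bound. The appendix contains the proofs.

## 2 Related Work

### 2.1 Learning to Optimize

Andrychowicz et al. (2016) learn an update rule offline from a distribution of tasks. Wang and Klabjan (2025) remove the offline stage and fit a gradient model on a single task. We keep their single-task setting but use a different model and update. Our hard instances come from a fixed distribution, so offline training on that distribution cannot beat our lower bound.

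### 2.2 Variance Reduction

SVRG (Johnson and Zhang, 2013) and SAGA (Defazio et al., 2014) subtract stored gradients from sampled ones, as we do. For smooth losses, accelerated variants use $\widetilde{\mathcal O}(N+\sqrt{N/\varepsilon})$ queries (Allen-Zhu, 2017). Woodworth and Srebro (2016) show that this is optimal in high dimension. They also obtain the rate $N+\sqrt N/\varepsilon$ for non-smooth losses with a proximal oracle. Our lower bound uses their chains of differences between hidden coordinates.

### 2.3 Dimension-Dependent Methods

Cutting-plane methods use $\widetilde{\mathcal O}(Nd)$ queries (Vaidya, 1996). Dong et al. (2022) improve this when each loss depends on few coordinates. For explicitly given linear programs, Lee and Sidford (2014) need $\widetilde{\mathcal O}(\sqrt d)$ iterations. Obozov and Gasnikov (2026) determine the joint dependence on dimension and accuracy for a single smooth function.

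The exponent $2/3$ also appears in parallel optimization (Bubeck et al., 2019) and in minimizing a maximum of losses (Carmon et al., 2021). Our masking function adapts the wall function of Bubeck et al. (2019). Hiding each link of a chain in a random component is an idea used by Carmon et al. (2021).

Our algorithm borrows several tools.

- Sampling constraints so that few others are violated is due to Clarkson (1995).
- Our center is the mean of a perturbed leader (Kalai and Vempala, 2005; Abernethy et al., 2014), which generalizes the Steiner point.
- Bubeck et al. (2020) charge the movement of the Steiner point to the decrease of mean width. Martínez-Rubio and Guzmán (2026) and Loginov et al. (2026) use Steiner points to minimize a single function.
- Our choice of metric is modeled on the $\ell$-position of Figiel and Tomczak-Jaegermann (1979).
- We extract dual weights from a cutting-plane run, as in Nemirovski et al. (2010).

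The new steps are a monotone way to train the metric, a test that certifies a loss on an ellipsoid with polylogarithmically many queries, and an amortized bound on the losses that a mini-batch misses. The last step gives the exponent in (1).

## 3 Trainable Optimizer with a Learned Metric

### 3.1 The Algorithm

Write $\|\cdot\|$ for the Euclidean norm and $\|x\|_M=\sqrt{x^\top Mx}$. For a sufficiently large absolute constant $C_0$, let
$$\Lambda=\lceil C_0\log(2Nd/\varepsilon)\rceil,\quad H=d\Lambda^{20},\quad p=\frac{K^2}{d},\quad \alpha=\frac{K}{d\Lambda^{10}},\quad T=\lceil\Lambda^2/\alpha\rceil .$$

The optimizer works in phases with a scale $\Delta\in(\varepsilon,2]$. Put $\delta=\Delta/\Lambda^2$. For each $i$, it stores a tangent $\ell_i$ of $f_i$ at some point of $\mathcal F$. The residual $r_i=f_i-\ell_i$ is convex and nonnegative. A phase consists of several runs, each with a target value $v$.

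**The search region.** For $k=1,2$, a run draws a sample $S_k$ of $m_k$ independent uniform indices. Set
$$m_1=H^8,\qquad m_2=H^{11},\qquad q_k=\Lambda^5m_k\Delta .$$
The run maintains a set $E$ of losses that it evaluates exactly, and a list of affine *cuts* $\widehat\ell_j$. Define
$$\phi_i=\frac{d}{N\Delta}r_i,\qquad U(x)=\frac d2\|x\|^2+\sum_{i\in E}\phi_i(x),$$
$$\mathcal C=\{x\in\mathcal F:\ U(x)\le2d,\ \ r_i(x)\le q_k/2\text{ for }i\in S_k,\ k=1,2\},$$
$$Q=\{x\in\mathcal C:\ \widehat\ell_j(x)\le v\text{ for all }j\}.$$
Let $V=U$ on $Q$ and $V=+\infty$ elsewhere. The function $V$ only increases during a run.

**The center and the metric.** For $M\succ0$ and $g\sim\mathcal N(0,M)$, put
$$h_V(g)=\max_x\{\langle g,x\rangle-V(x)\},\qquad \Phi(V,M)=\mathbb E\,h_V(g),\qquad s(V,M)=\mathbb E\,z_V(g).$$
Here $z_V(g)=\nabla h_V(g)$ is the unique maximizer.

> **Algorithm 1: Center**
>
> 1. Draw $H^3$ vectors $g_l\sim\mathcal N(0,M)$. With the ellipsoid method, find $z_l\in Q$ such that $\|z_l-z_V(g_l)\|_M\le1/100$. Call their average $w$ an *estimate*.
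> 2. If some $a$ with $\|a\|_{M^{-1}}=1$ satisfies $H^{-3}\sum_l|\langle a,z_l-w\rangle|<2$, perform the *dilation* $M\gets M+\Lambda^{-2}aa^\top$ and go to line 1.
> 3. Return $w$, $M$ and the points $z_l$.

A *test point* is $y=\sum_l\theta_lz_l/\sum_l\theta_l$, where the $1/\theta_l$ are independent standard exponential variables.

**The model of the full loss.** At a center $w$, let $u_i(x)=r_i(w)+\langle\nabla r_i(w),x-w\rangle$. Call $i$ *dropped* if
$$i\notin E\quad\text{and}\quad u_i(w)+\|\nabla u_i\|_{M^{-1}}>\sqrt d\,q_2 .$$
Put $\ell_i'=\ell_i$ if $i$ is dropped, and $\ell_i'=\ell_i+u_i$ otherwise. Each $\ell'_i$ is a tangent of $f_i$, so $\ell'=\frac1N\sum_i\ell_i'\le F$. We estimate $\ell'$ from a fresh sample $S$ of $H^{26}$ independent uniform indices:
$$\widehat\ell=\frac1N\sum_i\ell_i+\frac1N\sum_{i\in E}u_i+\frac1{H^{26}}\sum_{i\in S}u_i\,\mathbf 1[i\notin E,\ i\text{ not dropped}].\tag2$$

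> **Algorithm 2: One run with target $v$**
>
> 1. Draw $S_1,S_2$. Set $E=\emptyset$, $M=I$ and $t=1$, with no cuts.
> 2. If there are cuts, use the ellipsoid method to find a $\delta$-minimizer $\tilde x$ of $\max_j\widehat\ell_j$ on $\mathcal C$. If its value exceeds $v-\delta$, return a *certificate*: a probability vector $\pi$ with $\sum_j\pi_j\widehat\ell_j\ge v-2\delta$ on $\mathcal C$.
> 3. Call Center. If round $t-1$ has just ended, let $w_{t-1}^+$ be the first estimate in this call. If $t=T+1$, go to line 7.
> 4. Compute $\widehat\ell$ by (2). If $\widehat\ell(w)>v$, add it to the cuts and go to line 2.
> 5. *Round $t$.* Set $(w_t,M_t,E_t)=(w,M,E)$ and draw $\Lambda^3$ test points. Then draw a mini-batch containing each index independently with probability $p$.
> 6. Let $\mathcal B_t$ consist of the mini-batch indices $i\notin E$ with $r_i(y)>q_1$ at some test point $y$. Set $E\gets E\cup\mathcal B_t$ and $t\gets t+1$, and go to line 2.
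> 7. Call round $t$ *accepted* if $\|w_t^+-w_t\|_{M_t}\le K$. Give the $k$-th accepted round a weight $\lambda_t\propto(1+\alpha)^k$, with total weight one. Return $\bar w=\sum_{t\text{ accepted}}\lambda_tw_t$.

> **Algorithm 3: Metric TO**
>
> 1. Set $\Delta=2$ and $\bar x=0$. Let $\ell_i$ be the tangent of $f_i$ at $0$.
> 2. If $\Delta\le\varepsilon$, return $\bar x$.
> 3. Run Algorithm 2 with $v=F(\bar x)-2\Delta+k\delta$, for $k=0,1,\ldots$, until it returns a point $\bar w$.
> 4. Draw a cut $j$ according to the last certificate $\pi$. In one pass, replace each $\ell_i$ by the tangent $\ell_i'$ defined when cut $j$ was made.
> 5. Set $\bar x\gets\bar w$ and $\Delta\gets\Delta/2$, and go to line 2.

### 3.2 Analyses

**Assumption 3.1.** We have $0<\varepsilon\le1/24$, and the losses satisfy the following conditions.

1. Each $f_i:\mathbb R^d\to\mathbb R$ is convex and $1$-Lipschitz. The oracle uses a fixed choice of subgradients.
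2. For all $x\ne y$, $\|\nabla f_i(x)-\nabla f_i(y)\|\le2\|x-y\|^\nu$.

For $\nu=0$, the second condition follows from the first. Each residual is $2$-Lipschitz and vanishes somewhere in $\mathcal F$, so it is at most $4$ on $\mathcal F$.

"With high probability" means outside an event of probability at most $e^{-\Lambda}$ times a fixed polynomial in $N$ and $H$. For large $C_0$, a union bound covers all such events in the proofs.

Call $V$ *admissible* if it is $d$-strongly convex and continuous on its domain, takes values in $[0,2d]$ there, and its domain is a compact convex subset of $\mathcal F$ containing a ball of radius $e^{-\Lambda}$. When $V$ is raised to $V'$, the *gain* is $G=\Phi(V,M)-\Phi(V',M)\ge0$.

**Proposition 3.2.** *Suppose Center is called on a nondecreasing sequence of admissible functions, starting from $M=I$. With high probability, the following hold throughout the first $H$ estimates.*

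1. *Every estimate satisfies $\|w-s(V,M)\|_M\le1/10$.*
2. *There are at most $8d\Lambda^3$ dilations. The domain has $M$-diameter at most $D=d\Lambda^3$. The gains sum to at most $d\Lambda^3$.*
3. *If a raise moves $s=s(V,M)$ to $s'=s(V',M)$, then*
$$\|s'-s\|_M\le\Lambda G+e^{-\Lambda}.\tag3$$
*If $V'=V+\phi$ on the domain of $V'$, with $\phi$ convex, then also*
$$\phi(s')+\frac d2\|s'-s\|^2\le G.\tag4$$

The trained metric lets a few test points certify a whole ellipsoid. Put $\rho=1/(16\Lambda)$.

**Proposition 3.3.** *When Center returns, $Q$ contains $\{x:\|x-w\|_M\le1\}$. With high probability, every residual that is at most $q_1$ at all $\Lambda^3$ test points is at most $q_1$ on $\{x:\|x-w\|_M\le\rho\}$.*

Let $w^\circ=(1-\varepsilon/\Lambda^2)w^*$, so that $F(w^\circ)\le F^*+\delta$. The invariant of Algorithm 3 is
$$\frac1N\sum_ir_i(w^\circ)\le\Delta,\qquad F(\bar x)\le F^*+\Delta.\tag5$$
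Call a run *regular* if (5) holds and $r_i(w^\circ)\le q_k/4$ for all $i\in S_k$ and $k=1,2$. Given (5), Markov's inequality shows that a run is regular with probability at least $1-8\Lambda^{-5}$.

**Proposition 3.4.** *With high probability, a regular run calls Center only on admissible functions, computes fewer than $H$ estimates, and uses $\widetilde{\mathcal O}(NK+d^{27})$ queries. If it reaches line 7, at least $T/2$ rounds are accepted.*

The main difficulty is that a round examines only a fraction $p$ of the losses. Let $\mathcal V_t$ be the set of *all* $i\notin E_t$ for which $r_i>q_1$ at some test point of round $t$. For $i\in\mathcal V_t$, define the *repair cost*
$$c_{it}=\frac d{N\Delta}\ \min_{\|x-w_t\|_{M_t}\le K+1,\ e\in\mathbb R^d}\Big\{(r_i(x+e)-q_1)_++K^{-\nu}\|e\|^{1+\nu}\Big\}.\tag6$$
A displacement of $K+1$ in the trained metric is free, because earlier certified ellipsoids absorb it in the average $\bar w$. Any further displacement $e$ is paid for using Assumption 3.1.

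**Proposition 3.5.** *With high probability, a regular run that reaches line 7 satisfies*
$$\sum_{t\text{ accepted}}\ \sum_{i\in\mathcal V_t}c_{it}\le\frac{d^2\Lambda^6}{K}.$$

The proof combines (3) and (4). A loss that cannot be repaired within distance $K$ forces a gain of at least $K/\Lambda$ when it is sampled. By (4), such a gain also pays for the Euclidean displacement. Balancing these two bounds gives (1).

**Proposition 3.6.** *Consider a regular run with $v\ge F^*-2\Delta$. Write $\ell'^{(j)}$ for the function $\ell'$ estimated by cut $j$. With high probability, the run returns either a point with $F(\bar w)\le v+4\delta$, or a certificate with $\sum_j\pi_j\ell'^{(j)}(w^\circ)\ge v-3\delta$.*

**Theorem 3.7.** *Under Assumption 3.1, Metric TO finds a point of $\mathcal F$ with loss at most $F^*+\varepsilon$, with probability at least $2/3$, using $\widetilde{\mathcal O}(NK+d^{27})$ queries.*

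### 3.3 Optimality

Let $\mathcal Q_\nu(N,d,\varepsilon)$ be the smallest query budget with which a randomized algorithm succeeds with probability at least $2/3$ on every instance satisfying Assumption 3.1. Queries may lie anywhere in $\mathbb R^d$.

**Theorem 3.8.** *There is an absolute constant $c>0$ such that, for all $N\ge d$, $\nu\in[0,1]$ and $0<\varepsilon\le1/24$,*
$$\mathcal Q_\nu(N,d,\varepsilon)\ge\frac{c\,\min\{\varepsilon^{-2},NK\}}{\sqrt{\log(2Nd)}}.$$

The hard instance has about $d/K^2$ chains, each with about $K$ links. Each link sits in one random loss. A wall shared by all losses masks a link until its predecessor has been found.

Averaged projected SGD uses $\mathcal O(\varepsilon^{-2})$ queries (Bubeck, 2015, Section 6.1). Together with the two theorems, this gives the main result.

**Corollary 3.9.** *For $N\ge d^{27}$, we have $\mathcal Q_\nu=\widetilde\Theta(\min\{\varepsilon^{-2},NK\})$. In particular,*
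$$\mathcal Q_0=\widetilde\Theta\big(\min\{\varepsilon^{-2},\,N+(Nd)^{1/3}\varepsilon^{-2/3},\,N\sqrt d\}\big),$$
$$\mathcal Q_1=\widetilde\Theta\big(\min\{\varepsilon^{-2},\,N+\sqrt{N/\varepsilon},\,N\sqrt d\}\big).$$

## 4 Conclusion

We determined the query complexity of large convex finite sums, up to logarithms, for every accuracy and every Hölder exponent. For Lipschitz losses, polylogarithmically many passes suffice down to accuracy $\sqrt d/N$. The number of passes then grows as $(\sqrt d/(N\varepsilon))^{2/3}$, and it levels off at $\sqrt d$ once $\varepsilon\le d^{-1/4}/N$. An optimizer trained on a single task attains these rates. The complexity for $N$ comparable to $d$, and a practical method with the same guarantees, remain open.

## References

- Abernethy, J., Lee, C., Sinha, A., and Tewari, A. Online linear optimization via smoothing. *COLT*, 2014.
- Allen-Zhu, Z. Katyusha: The first direct acceleration of stochastic gradient methods. *STOC*, 2017.
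- Andrychowicz, M., et al. Learning to learn by gradient descent by gradient descent. *NeurIPS*, 2016.
- Ball, K. An elementary introduction to modern convex geometry. In *Flavors of Geometry*, 1997.
- Bubeck, S. Convex optimization: Algorithms and complexity. *Foundations and Trends in Machine Learning*, 2015.
- Bubeck, S., Jiang, Q., Lee, Y. T., Li, Y., and Sidford, A. Complexity of highly parallel non-smooth convex optimization. *NeurIPS*, 2019.
- Bubeck, S., Klartag, B., Lee, Y. T., Li, Y., and Sellke, M. Chasing nested convex bodies nearly optimally. *SODA*, 2020.
- Carmon, Y., Jambulapati, A., Jin, Y., and Sidford, A. Thinking inside the ball: Near-optimal minimization of the maximal loss. *COLT*, 2021.
- Clarkson, K. Las Vegas algorithms for linear and integer programming when the dimension is small. *Journal of the ACM*, 1995.
- Defazio, A., Bach, F., and Lacoste-Julien, S. SAGA: A fast incremental gradient method with support for non-strongly convex composite objectives. *NeurIPS*, 2014.
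- Dong, S., Jiang, H., Lee, Y. T., Padmanabhan, S., and Ye, G. Decomposable non-smooth convex optimization with nearly-linear gradient oracle complexity. arXiv:2208.03811, 2022.
- Figiel, T. and Tomczak-Jaegermann, N. Projections onto Hilbertian subspaces of Banach spaces. *Israel Journal of Mathematics*, 1979.
- Johnson, R. and Zhang, T. Accelerating stochastic gradient descent using predictive variance reduction. *NeurIPS*, 2013.
- Kalai, A. and Vempala, S. Efficient algorithms for online decision problems. *Journal of Computer and System Sciences*, 2005.
- Lee, Y. T. and Sidford, A. Path finding methods for linear programming. *FOCS*, 2014.
- Loginov, T., et al. The complexity of convex optimization with mismatched geometry. arXiv:2609.32910, 2026.
- Martínez-Rubio, D. and Guzmán, C. Stable movement for nondual Lipschitz convex optimization: Efficiency and nearly optimal oracle rates. arXiv:2609.20701, 2026.
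- Nemirovski, A., Onn, S., and Rothblum, U. Accuracy certificates for computational problems with convex structure. *Mathematics of Operations Research*, 2010.
- Obozov, M. and Gasnikov, A. Optimal oracle complexity across all dimensions with quadratic work per iteration. arXiv:2612.37288, 2026.
- Vaidya, P. A new algorithm for minimizing convex functions over convex sets. *Mathematical Programming*, 1996.
- Wang, R. and Klabjan, D. A trainable optimizer. arXiv:2508.01764, 2025.
- Woodworth, B. and Srebro, N. Tight complexity bounds for optimizing composite objectives. *NeurIPS*, 2016.

## A Proofs

Throughout, $C_0$ is large enough that $\Lambda$ exceeds any needed absolute constant and $NH/\varepsilon\le e^{\Lambda/100}$.

### A.1 Technical Lemmas

**Lemma A.1** (ellipsoid method; Bubeck, 2015, Theorem 2.4)**.** *Let a convex body in $\mathcal F$ contain a ball of radius $\tau$. Let a convex function vary by at most $B$ on it. The ellipsoid method finds a feasible $\zeta$-minimizer with $\mathcal O(d^2\log(2+B/(\tau\zeta)))$ separation and first-order calls, for $\zeta\le B$ and any valid oracle answers. For $d=1$, use bisection.*

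**Lemma A.2.** *Let $Y_1,\ldots,Y_m\in[0,b]$ be adapted, with conditional means $\mu_1,\ldots,\mu_m$. With probability at least $1-e^{-\Lambda}$, we have $\sum_j\mu_j\le2\sum_jY_j+2b\Lambda$.*

*Proof.* We may assume $b>0$. On $[0,1]$ we have $e^{-y}\le1-y/2$. Hence $\exp(\sum_j(\mu_j/2-Y_j)/b)$ has expectation at most one. Apply Markov's inequality. ∎

**Lemma A.3.** *For $0<\eta\le1$ and all $x,e$, we have $r_i(x+e)\le(1+\eta)r_i(x)+4\eta^{-\nu}\|e\|^{1+\nu}$.*

*Proof.* Convexity and Assumption 3.1 give
$$r_i(x+e)\le r_i(x)+\langle\nabla r_i(x),e\rangle+2\|e\|^{1+\nu}.$$
Apply this with $-e/\eta$ in place of $e$ and use $r_i\ge0$. This gives $\langle\nabla r_i(x),e\rangle\le\eta r_i(x)+2\eta^{-\nu}\|e\|^{1+\nu}$. Combine the two inequalities. ∎

**Lemma A.4.** *With high probability, for $k=1,2$ and every $x\in\mathcal C$, at most $NH/m_k$ indices satisfy $r_i(x)>q_k$.*

*Proof.* Take an $\varepsilon/8$-net of $\mathcal F$ with at most $e^{d\Lambda}$ points. Suppose that more than $NH/m_k$ indices have $r_i(x')>3q_k/4$ at a net point $x'$. Then $S_k$ misses all of them with probability at most $e^{-H}$. With high probability, this happens at no net point.

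If $x$ violates the conclusion, its nearest net point $x'$ has the property above. So some $i\in S_k$ has $r_i(x')>3q_k/4$. Then $r_i(x)>q_k/2$, and $x\notin\mathcal C$. ∎

### A.2 Proof to Proposition 3.2

We first analyze one step from a state whose domain has $M$-diameter at most $D$. We then show by induction that this bound always holds.

*Estimates.* The domain contains a ball of radius $e^{-\Lambda}$, so
$$\lambda_{\max}(M)\le D^2e^{2\Lambda}\le e^{4\Lambda}.\tag7$$
By strong convexity, accuracy $e^{-\mathcal O(\Lambda)}$ in value gives the accuracy required in line 1 of Center. With high probability, each objective varies by at most $D\|g_l\|_{M^{-1}}+2d\le e^\Lambda$ on the domain. So each $z_l$ takes at most $H^2$ calls, by Lemma A.1.

Apply Hoeffding's inequality to $\langle a,z_V(g_l)-s\rangle$ and to its absolute value, for $a$ in a $1/(100D)$-net of $\{\|a\|_{M^{-1}}=1\}$. The net has $e^{\mathcal O(d\Lambda)}$ points. A deviation of $1/100$ has probability $e^{-\Omega(H^3/D^2)}$. This proves item 1. It also shows that every direction chosen for a dilation satisfies
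$$\mathbb E|\langle a,z_V(g)-s\rangle|\le3.\tag8$$

*Raises.* Change coordinates so that $M=I$ and $s=0$. A translation adds a linear function to $h_V$ and does not change $\Phi$. For a Lipschitz function $\chi\ge0$ and a unit vector $u$, Gaussian integration by parts and the Cauchy–Schwarz inequality give
$$\langle u,\mathbb E\nabla\chi\rangle=\mathbb E[\langle u,g\rangle\chi]\le\Lambda\,\mathbb E\chi+e^{-\Lambda^2/4}(\mathbb E\chi^2)^{1/2}.\tag9$$
Take $\chi=h_V-h_{V'}$. Then $0\le\chi\le2D\|g\|+2d$, $\mathbb E\chi=G$ and $\mathbb E\nabla\chi=s-s'$. This proves (3).

For (4), use the original coordinates and write $z=z_V(g)$, $z'=z_{V'}(g)$. Strong convexity gives
$$h_V(g)\ge\langle g,z'\rangle-V(z')+\frac d2\|z-z'\|^2=h_{V'}(g)+\phi(z')+\frac d2\|z-z'\|^2 .$$
Take expectations and apply Jensen's inequality.

*Dilations.* Again let $M=I$ and $s=0$. Write $g=g_\perp+\gamma a$ with $g_\perp\perp a$, and put $\psi(u)=\mathbb E\,h_V(g_\perp+ua)$. Then $|\psi'|\le D$, and (8) gives $\mathbb E|\psi'(\gamma)|\le3$. With $\sigma=\sqrt{1+\Lambda^{-2}}$, the dilation increases $\Phi$ by
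$$\mathbb E\psi(\sigma\gamma)-\mathbb E\psi(\gamma)=\int_1^\sigma\mathbb E[\gamma\psi'(b\gamma)]\,db .$$
For $1\le b\le\sigma$, the density of $b\gamma$ on $[-\Lambda,\Lambda]$ is at most $e^{1/2}$ times that of $\gamma$. Hence the integrand is at most
$$3e^{1/2}\Lambda+D\,\mathbb E\big[|\gamma|\mathbf 1[|b\gamma|>\Lambda]\big]\le6\Lambda .$$
Since $\sigma-1\le1/(2\Lambda^2)$, the increase is at most $3/\Lambda$.

*Induction.* For $x,y$ in the domain,
$$\Phi\ge\mathbb E\max\{\langle g,x\rangle,\langle g,y\rangle\}-2d=\frac{\|x-y\|_M}{\sqrt{2\pi}}-2d.\tag{10}$$
Initially $\Phi\le\sqrt d$ and the diameter is at most $2$. After $J$ dilations, $\det M=(1+\Lambda^{-2})^J$. While the diameter bound holds, (7) therefore gives $J\le8d\Lambda^3$. After one more step,
$$\Phi\le\sqrt d+3(J+1)/\Lambda\le26d\Lambda^2 .$$
By (10), the diameter is again at most $D$. Finally, $\Phi\ge-2d$, so the gains sum to at most $26d\Lambda^2+2d\le d\Lambda^3$. ∎

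### A.3 Proof to Proposition 3.3

Put $m=H^3$. Fix $a$ with $\|a\|_{M^{-1}}=1$, and let $X_l=\langle a,z_l-w\rangle$. These numbers sum to zero. Since Center has stopped, their positive and negative parts satisfy
$$A:=\sum_lX_l^+=\sum_lX_l^-\ge m .$$
Thus $\max_lX_l\ge1$ for every such $a$. The convex hull of the $z_l$ therefore contains the unit $M$-ball around $w$.

We have $\mathbb P(\theta_l>u)=1-e^{-1/u}\le1/u$. Truncating at $mb$ and applying Markov's inequality gives, for nonnegative coefficients $\beta_l$ and $b\ge1$,
$$\mathbb P\Big(\sum_l\beta_l\theta_l>b\sum_l\beta_l\Big)\le\frac{2+\log(mb)}b.\tag{11}$$
Hence $\sum_lX_l^-\theta_l\le\Lambda A$ with probability at least $1/2$. Independently,
$$\mathbb P\Big(\max_lX_l^+\theta_l\ge2\Lambda A\Big)=1-e^{-1/(2\Lambda)}\ge\frac1{4\Lambda}.$$
By (11), $\sum_l\theta_l>16\Lambda^2m$ has probability at most $1/(16\Lambda)$. So with probability at least $1/(16\Lambda)$, a test point satisfies
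$$\langle a,y-w\rangle\ge\frac{\Lambda A}{16\Lambda^2m}\ge\rho .$$

Now suppose $r_i(x)>q_1$ for some $x$ with $\|x-w\|_M\le\rho$. If $\nabla r_i(x)=0$, then $r_i>q_1$ everywhere. Otherwise, choose $a$ as a positive multiple of $\nabla r_i(x)$. The event above implies $\langle a,y-x\rangle\ge0$, and hence $r_i(y)>q_1$. All test points miss this event with probability at most $e^{-\Lambda^2/16}$. Take a union bound over $i$. ∎

### A.4 Proof to Proposition 3.4

*Admissibility and certificates.* In a regular run, $\mathcal C$ always contains the ball $B^\circ$ of radius $\varepsilon/\Lambda^2$ around $w^\circ$. Indeed, the sampled constraints hold on $B^\circ$, and there
$$U\le\frac d2+\frac d\Delta\Big(\Delta+\frac{2\varepsilon}{\Lambda^2}\Big)\le2d .$$
Every cut is $5$-Lipschitz. So the minimization in line 2 takes at most $H^2$ calls.

Let $\mathcal C'\supseteq\mathcal C$ be the intersection of $\mathcal F$ with the strictly separating halfspaces found during that minimization. The same transcript is valid for $\mathcal C'$. Lemma A.1 therefore shows that $\tilde x$ is also a $\delta$-minimizer on $\mathcal C'$. If its value exceeds $v-\delta$, the minimax theorem on the known set $\mathcal C'$ gives the certificate without further queries.

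Otherwise, $Q$ contains $\tilde x+(\delta/10)(B^\circ-\tilde x)$. This is a ball of radius at least $e^{-\Lambda}$, so $V$ is admissible. If there are no cuts, then $Q=\mathcal C$ and the same conclusion holds.

*Number of estimates.* Consider the first $H$ estimates. A cut removes the current center $w$ from $Q$. If the next estimate $w'$ causes no dilation, Proposition 3.3 gives $\|w'-w\|_M>1$. By item 1 of Proposition 3.2 and (3), this cut has gain at least $1/(2\Lambda)$.

There are thus at most $8d\Lambda^3+2d\Lambda^4+2$ cuts. Every estimate except the first follows a cut, a dilation or a round. Since $T\le2d\Lambda^{12}$, the run ends before it computes $H$ estimates.

In the same way, a round that is not accepted has gain at least $K/(2\Lambda)$. There are at most $2d\Lambda^4/K\le T/2$ such rounds.

*Queries.* All test points lie in $\mathcal C$. By Lemma A.4,
$$|E|\le T\Lambda^3\,\frac{NH}{m_1}\le\frac N{H^6}.$$
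The ellipsoid method makes at most $2H^6$ calls in total. Each call costs at most $m_1+m_2+|E|$ queries, for a total of $\mathcal O(N+H^{17})$. The estimates (2) cost $\mathcal O(N+H^{27})$.

With high probability, each mini-batch has size $\mathcal O(pN+\Lambda)$. Since $Tp=\mathcal O(K\Lambda^{12})$, the tests cost $\widetilde{\mathcal O}(NK+d)$. ∎

### A.5 Proof to Proposition 3.5

Let $G_t$ be the gain from adding $\mathcal B_t$ to $E$. Let $s_t$ and $s_t^+$ be the exact centers before and after this raise, both in the metric $M_t$. By (4),
$$\sum_{i\in\mathcal B_t}\phi_i(s_t^+)+\frac d2\|s_t^+-s_t\|^2\le G_t.\tag{12}$$
In an accepted round, we may take $x=s_t^+$ and $e=0$ in (6). Therefore
$$\sum_{i\in\mathcal B_t}c_{it}\le G_t\qquad\text{if $t$ is accepted.}\tag{13}$$
If $K=\sqrt d$, then $p=1$ and $\mathcal B_t=\mathcal V_t$. The result follows from (13) and $\sum_tG_t\le d\Lambda^3$.

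Assume now that $K<\sqrt d$. Since $\Delta>\varepsilon$, definition (1) gives
$$\frac d{N\Delta}K^{-\nu}\le d^{(1+\nu)/2}K^{(3-\nu)/2}.\tag{14}$$

*Two bounds on a single cost.* In (6), take $x=w_t$ and let $x+e$ be a zero of $r_i$ in $\mathcal F$. Then $\|e\|\le2$, and (14) gives
$$c_{it}\le4Kd\qquad\text{for all }i\in\mathcal V_t.\tag{15}$$

We also claim that, in every round,
$$c_{it}\le K\Lambda G_t\qquad\text{for all }i\in\mathcal B_t.\tag{16}$$
If $\Lambda G_t\le K$, then (3) gives $\|s_t^+-w_t\|_{M_t}\le K+1$, and (12) gives $c_{it}\le G_t$. Otherwise, take $x=s_t$ and $e=s_t^+-s_t$. By (12) and (14),
$$c_{it}\le G_t+2K^{(3-\nu)/2}G_t^{(1+\nu)/2}=G_t\Big(1+2K\big(K/G_t\big)^{(1-\nu)/2}\Big)\le K\Lambda G_t .$$

*From the mini-batch to all losses.* The set $\mathcal V_t$ and its costs are determined before the mini-batch is drawn. Each element of $\mathcal V_t$ then enters $\mathcal B_t$ independently with probability $p$. Put $L=\lceil\Lambda/p\rceil$. Let $\mathcal T_t$ consist of the $L$ elements of $\mathcal V_t$ with the largest costs, or all elements if there are fewer.

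With high probability, $|\mathcal B_t\cap\mathcal T_t|\le12\Lambda$ in every round. Apply Lemma A.2 across all rounds to the variables $c_{it}\mathbf 1[i\in\mathcal B_t]$, for $i\in\mathcal T_t$. By (15) and (16),
$$p\sum_t\sum_{i\in\mathcal T_t}c_{it}\le24K\Lambda^2\sum_tG_t+8Kd\Lambda.\tag{17}$$

Suppose that $\mathcal V_t\ne\mathcal T_t$, and let $b_t$ be the smallest cost in $\mathcal T_t$. The set $\mathcal B_t$ meets $\mathcal T_t$ except with probability $(1-p)^L\le e^{-\Lambda}$. So $b_t\le K\Lambda G_t$, by (16). All remaining costs are at most $b_t$. Lemma A.2, applied within each round, gives with high probability
$$p\sum_{i\in\mathcal V_t\setminus\mathcal T_t}c_{it}\le2\sum_{i\in\mathcal B_t}c_{it}+2\Lambda b_t .$$
In an accepted round, (13) bounds the right side by $4K\Lambda^2G_t$.

Adding (17) and using $\sum_tG_t\le d\Lambda^3$, we obtain
$$p\sum_{t\text{ accepted}}\ \sum_{i\in\mathcal V_t}c_{it}\le Kd\Lambda^6 .$$
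Divide by $p=K^2/d$. ∎

### A.6 Proof to Proposition 3.6

*Accuracy of the model.* In (2), each sampled term has value at $w$ and $M^{-1}$-norm of its gradient at most $\sqrt d\,q_2$. Apply Hoeffding's inequality to the value and to the $d$ normalized gradient coordinates, with tolerance $\Delta/(H\sqrt d)$. Each failure probability is at most $2e^{-\Lambda^{30}/2}$. Thus, with high probability,
$$|\widehat\ell(x)-\ell'(x)|\le\frac\Delta H\big(1+\|x-w\|_M\big)\qquad\text{for all }x.\tag{18}$$

*The run returns a certificate.* We show by induction that every cut has error at most $\delta$ at $w^\circ$. If this holds for the earlier cuts, each of them satisfies
$$\widehat\ell_j(w^\circ)\le F(w^\circ)+\delta\le v+3\Delta .$$
They are all at most $v-\delta$ at the current point $\tilde x$ from line 2. Hence $Q$ contains both $\tilde x$ and $\tilde x+\frac\delta{4\Delta}(w^\circ-\tilde x)$. The diameter bound gives
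$$\|w^\circ-w\|_M\le(1+4\Lambda^2)D .$$
This also holds when there is no earlier cut, since then $w^\circ\in Q$. By (18), the new cut has error at most $\delta$ at $w^\circ$. As $w^\circ\in\mathcal C$, the claim about the certificate follows.

*The run returns a point.* Below, all sums over rounds run over accepted rounds. Write $\ell'_{it}$ for $\ell'_i$ in round $t$. By line 4 and (18),
$$\frac1N\sum_i\sum_t\lambda_t\ell'_{it}(w_t)\le v+\delta.\tag{19}$$

Let $\mathcal D$ be the set of indices dropped in at least one round. For $i\notin\mathcal D$, convexity gives
$$f_i(\bar w)\le\sum_t\lambda_t\ell'_{it}(w_t).\tag{20}$$
If $i$ is dropped in round $t$, then $r_i>q_2$ at one of the $2d$ points $w_t\pm M_t^{-1/2}\mathbf e_k$, where the $\mathbf e_k$ are the coordinate vectors. These points lie in $\mathcal C$, by Proposition 3.3. Lemma A.4 gives $|\mathcal D|\le2dTNH/m_2$. Therefore
$$\frac{q_1|\mathcal D|}N\le4\Delta\Lambda^{-23}.\tag{21}$$

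Fix $i\in\mathcal D$. Call round $t$ *bad* if $i\in\mathcal V_t$, and *good* if $i\notin\mathcal V_t\cup E_t$. In a bad round, $i$ enters $E$ with probability $p$. So with high probability there are at most $L=\lceil\Lambda/p\rceil$ bad rounds. Note that $\alpha L\le2/(K\Lambda^9)$.

At least $T/2$ rounds are accepted. Hence every $\lambda_t$ is at most $2\alpha$, and the first $\lceil2/\alpha\rceil$ accepted rounds have total weight at most $e^{-\Lambda}$. Let $\mathcal L$ be the set of bad accepted rounds that come after these.

For $t\in\mathcal L$, the earlier rounds have total weight at least $3\lambda_t/(4\alpha)$. Each of them is good or bad, because $i\notin E_t$. The bad ones weigh at most $L\lambda_t$. So the total weight $\Gamma_t$ of the earlier good rounds satisfies
$$\Gamma_t\ge\frac{\lambda_t}{2\alpha}.$$

For $t\in\mathcal L$, let $(x_t,e_t)$ attain the minimum in (6). Define
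$$x'_k=\begin{cases}x_k+e_k,&k\in\mathcal L,\\[2pt] w_k-\displaystyle\sum_{t\in\mathcal L,\ t>k}\frac{\lambda_t}{\Gamma_t}(x_t-w_t),&k\text{ good},\\[2pt] w_k,&\text{otherwise.}\end{cases}$$
The displacements $x_t-w_t$ cancel in the average, so
$$\sum_k\lambda_kx'_k=\bar w+\bar e,\qquad\text{where }\bar e=\sum_{t\in\mathcal L}\lambda_te_t .$$

The metric only increases. For a good round $k$, this gives
$$\|x'_k-w_k\|_{M_k}\le2\alpha L(K+1)\le\rho .$$
Hence $r_i(x'_k)\le q_1$, by Proposition 3.3. Convexity now yields
$$r_i(\bar w+\bar e)\le\sum_{t:\,i\in E_t}\lambda_tr_i(w_t)+q_1+4e^{-\Lambda}+\sum_{t\in\mathcal L}\lambda_t\big(r_i(x_t+e_t)-q_1\big)_+ .$$

Put $\eta=\Lambda^{-2}$. The rounds in $\mathcal L$ weigh at most $2\alpha L\le\eta/K$. By Jensen's inequality,
$$\eta^{-\nu}\|\bar e\|^{1+\nu}\le K^{-\nu}\sum_{t\in\mathcal L}\lambda_t\|e_t\|^{1+\nu}.$$
Apply Lemma A.3 at $\bar w+\bar e$ with displacement $-\bar e$. We obtain
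$$r_i(\bar w)\le(1+\eta)\sum_{t:\,i\in E_t}\lambda_tr_i(w_t)+2q_1+8e^{-\Lambda}+\frac{4N\Delta}d\sum_{t\in\mathcal L}\lambda_tc_{it}.\tag{22}$$

We always have $\ell'_{it}(w_t)\ge\ell_i(w_t)+\mathbf 1[i\in E_t]\,r_i(w_t)$. Also, $U(w_t)\le2d$ gives $\frac1N\sum_{i\in E_t}r_i(w_t)\le2\Delta$. Combining (19)–(22) with Proposition 3.5,
$$F(\bar w)\le v+\delta+2\eta\Delta+8\Delta\Lambda^{-23}+8e^{-\Lambda}+\frac{4\Delta}d\cdot2\alpha\cdot\frac{d^2\Lambda^6}K .$$
Here $2\eta\Delta=2\delta$, and the last term equals $8\Delta/\Lambda^4$. Thus $F(\bar w)\le v+4\delta$. ∎

### A.7 Proof to Theorem 3.7

The invariant (5) holds initially. Assume that it holds at the start of a phase, and that the runs of this phase are regular and satisfy Propositions 3.4 and 3.6. Every target in the phase is at least $F^*-2\Delta$.

The first target satisfies $v+4\delta<F^*$, so the first run returns a certificate. A certificate at any target $v$ implies
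$$v-3\delta\le F(w^\circ)\le F^*+\delta .$$
The phase therefore ends after at most $3\Lambda^2$ runs.

Let $v$ be the last target that gave a certificate. The next run returns a point with
$$F^*\le F(\bar w)\le v+5\delta\le F^*+9\delta\le F^*+\Delta/2 .$$
In particular, $F(w^\circ)\le v+6\delta$. Hence the last certificate satisfies
$$\sum_j\pi_j\big(F(w^\circ)-\ell'^{(j)}(w^\circ)\big)\le9\delta .$$
Each term in parentheses is nonnegative. It is the average residual at $w^\circ$ if cut $j$ is drawn. By Markov's inequality, the drawn term is at most $\Delta/2$ except with probability $18\Lambda^{-2}$. This restores (5) with $\Delta/2$ in place of $\Delta$.

There are at most $\Lambda$ phases. Irregular runs and bad draws have total probability at most
$$\Lambda\big(3\Lambda^2\cdot8\Lambda^{-5}+18\Lambda^{-2}\big).$$
Together with the high-probability failures, this is below $1/3$. Proposition 3.4 gives the query bound. To enforce it on every execution, stop and return $0$ if a subroutine fails or the budget is exceeded. ∎

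### A.8 Proof to Theorem 3.8

*A baseline bound.* We first show that $\mathcal Q_\nu=\Omega(\min\{N,\varepsilon^{-2}\})$, by the standard coin argument. Put $\varepsilon'=\max\{\varepsilon,N^{-1/2}\}$. If $\varepsilon'>1/24$, then $N<576$, and it suffices to note that at least one query is needed.

Otherwise, let $f_i(x)=\sigma_ix_1$. The signs $\sigma_i$ are independent with a common mean $\pm12\varepsilon'$, whose sign is uniform. By Chebyshev's inequality, with probability at least $0.99$ their average has that sign and magnitude at least $2\varepsilon'$. An $\varepsilon$-minimizer then reveals the sign. Each queried index contributes $\mathcal O(\varepsilon'^2)$ to the relative entropy between the two transcripts. Pinsker's inequality gives the bound $\Omega(\varepsilon'^{-2})$.

*Parameters.* Let $d'=d/(200\log(2Nd))$ and
$$k=\left\lfloor\min\left\{\sqrt{d'},\ \Big(\frac{d'^{(1-\nu)/2}}{800N\varepsilon}\Big)^{2/(3+\nu)}\right\}\right\rfloor .$$
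Then $K=\mathcal O\big((k+1)\sqrt{\log(2Nd)}\big)$. If $k=0$, the baseline bound proves the theorem. So assume $k\ge1$. We show that $Nk/80$ queries do not suffice. Put
$$m=\Big\lfloor\frac{d'}{k^2}\Big\rfloor,\qquad a=\frac1{\sqrt{mk}},\qquad\theta=\frac1{\sqrt{8k}},\qquad\gamma=2\theta^2a=\frac a{4k},\qquad\mu=\frac a{16k}.$$

*The instance.* Choose $mk$ disjoint blocks of $B=\lfloor d/(mk)\rfloor$ coordinates, indexed by $(b,j)\in[m]\times[k]$. Note that $B\ge100k\log(2Nd)$. In each block, draw an independent uniform unit vector $v_{bj}$. Independently, draw distinct uniform indices $i_{bj}\in[N]$. This is possible because $mk\le N/2$.

Write $x_{bj}$ for a block of $x$. Put $y_{bj}(x)=\langle v_{bj},x_{bj}\rangle$ and $y_{b0}=a$. Define
$$P_{bj}(x)=\max\{\langle u,x_{bj}\rangle:\ \|u\|\le1,\ |\langle u,v_{bj}\rangle|\le\theta\},$$
and define the wall
$$W(x)=2\theta\max\Big\{\theta a,\ \max_{b,j}P_{bj}(x)\Big\}.$$
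The *link* $(b,j)$ is the affine function $y_{b,j-1}-y_{bj}$. Let
$$\psi_i=\begin{cases}\max\{W,\ y_{b,j-1}-y_{bj}\},&i=i_{bj},\\ W,&\text{for all other }i,\end{cases}$$
and let
$$\bar\psi_i(x)=\min_u\Big\{\psi_i(u)+\frac{\|u-x\|^2}{2\mu}\Big\},\qquad f_i=\frac{\mu^\nu}2\,\bar\psi_i.\tag{23}$$

Each $\psi_i$ is convex and $\sqrt2$-Lipschitz. Its Moreau envelope $\bar\psi_i$ is convex and $\sqrt2$-Lipschitz, has a $1/\mu$-Lipschitz gradient, and satisfies $\psi_i-\mu\le\bar\psi_i\le\psi_i$. Since $\min\{2\sqrt2,z/\mu\}\le2\sqrt2(z/\mu)^\nu$ for $z>0$, Assumption 3.1 holds.

Every $\bar\psi_i$ is at least $\gamma$. At the unit vector with blocks $av_{bj}$, all links vanish and $W=\gamma$. Thus $F^*=\mu^\nu\gamma/2$.

*A simulated oracle.* Fix the random seed of the algorithm. Initially no link is *found*. Link $(b,j)$ and its block become found when index $i_{bj}$ is queried after links $(b,1),\ldots,(b,j-1)$ have been found.

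On a query $(i,x)$, the simulation first updates the found links. It then forms $\tilde\psi_i$ from $\psi_i$ by deleting any link that is not found, and by replacing $P_{bj}$ with the Euclidean norm on each block that is not found. It answers using (23) with $\tilde\psi_i$. Let $\tilde u$ be the corresponding minimizer.

Call a point $u$ *generic* if every block that is not found satisfies
$$u_{bj}=0\qquad\text{or}\qquad|y_{bj}(u)|<\theta\|u_{bj}\| .$$
Given the indices and the found vectors, the remaining vectors are still uniform, and the simulation has not used them. For a fixed unit vector $u$ and a uniform unit vector $v$ in $\mathbb R^B$, we have $\mathbb P(|\langle u,v\rangle|\ge\theta)\le2e^{-B\theta^2/2}$ (Ball, 1997, Lemma 2.2). Therefore all points $\tilde u$ and the output $\widehat x$ are generic, except with probability
$$2mk\,(Nk/80+1)\,e^{-B/(16k)}\le1/10 .$$

We claim that $\psi_i=\tilde\psi_i$ near a generic $\tilde u$. Consider a block that is not found. If $\tilde u_{bj}\ne0$, then $P_{bj}$ equals the Euclidean norm of the block near $\tilde u$. If $\tilde u_{bj}=0$, both are below $\theta a$ near $\tilde u$. So the two walls agree locally.

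If $\psi_i$ contains a link $(b,j)$ that is still not found after this query, then $j\ge2$ and block $(b,j-1)$ is not found either. Genericity gives $|y_{b,j-1}|<W/2$ and $|y_{bj}|<W/2$ at $\tilde u$. So the link is strictly below the wall, which proves the claim.

By convexity, $\tilde u$ is then also the minimizer in (23) for $\psi_i$. The true value and gradient equal the simulated ones. Hence the true and simulated executions coincide when all the points are generic.

*Few chains are completed.* Fix a chain $b$ and a link $j$. Condition on all the vectors, on the indices of the other chains, and on $i_{b1},\ldots,i_{b,j-1}$. Until link $(b,j)$ is found, the simulated queries follow a fixed sequence. The index $i_{bj}$ is uniform on at least $N/2$ values. So the probability that the link is found within $N/40$ queries of its predecessor, or of the start when $j=1$, is at most $1/20$.

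If the chain is completed within $Nk/80$ queries, at least half of its links are found this quickly. By Markov's inequality, this has probability at most $1/10$. Applying Markov's inequality again, at least $m/2$ chains remain incomplete with probability at least $4/5$.

*An incomplete chain leaves a gap.* Let $\widehat x$ be generic, and put $\xi=W(\widehat x)-\gamma\ge0$. For an incomplete chain $b$, we have $y_{bk}(\widehat x)\le(\gamma+\xi)/2$. Its links sum to $a-y_{bk}$. Bounding each $\psi_{i_{bj}}$ from below by the wall, or by its link, gives
$$\sum_{j=1}^k\big(\psi_{i_{bj}}(\widehat x)-\gamma\big)\ge\max\Big\{k\xi,\ \frac{5a}8-\frac\xi2\Big\}\ge\frac{5a}{12}.$$
Passing to the envelopes loses at most $k\mu=a/16$, so the corresponding sum for $\bar\psi$ is at least $a/3$. All other losses are at least their minimum value.

With probability at least $7/10$, the true execution therefore satisfies
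$$F(\widehat x)-F^*\ge\frac{\mu^\nu ma}{12N}\ge\frac{m^{(1-\nu)/2}k^{-(1+3\nu)/2}}{192N}\ge\frac{d'^{(1-\nu)/2}k^{-(3+\nu)/2}}{400N}\ge2\varepsilon .$$
The third inequality uses $m\ge d'/(2k^2)$. Averaging over the seed shows that the algorithm succeeds with probability at most $3/10$ on some fixed instance. Hence $\mathcal Q_\nu>Nk/80$. ∎
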